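# THE APPROXIMATION THRESHOLD OF ON-POLICY PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy pruning seeks a sparse language model that stays close to the dense model, in next-token KL divergence, on the prefixes the sparse model itself generates. The recent method SCOUT pursues this objective with fresh rollouts and a trust region. We determine how much any efficient method can guarantee in the worst case. Let $H$ be the response length and assume, as the analysis of SCOUT does, that no token probability falls by more than a factor $R$. We show that exactly minimizing a clipped, position-weighted loss on dense-model traces alone comes within a factor $(1+o(1))\,c_RH^2$ of the on-policy optimum. Here $c_R=\frac12e^\gamma(1-1/R)\ln R$ and $\gamma$ is Euler's constant. Conversely, for every $\eta>0$ and every large fixed $H$, the factor $(1-\eta)c_RH^2$ is NP-hard to achieve, on a family of models where this calibration takes polynomial time. Unless P = NP, rollouts therefore cannot improve even the leading constant of the guarantee. Finally, an idealized SCOUT with exact updates has no finite approximation ratio, at any trust radius, once the on-policy share of its loss exceeds $1/((H-1)\ln R)$.

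## 1 INTRODUCTION

A pruned reasoning model conditions on its own output for thousands of tokens, so it meets prefixes that its calibration data may not contain. Anonymous (2026), which we call the source paper, responds by measuring the pruning error on the sparse model's own rollouts. Its algorithm, SCOUT, repeatedly samples such rollouts, retrains the surviving weights, and prunes and revives weights within a KL trust region. At high sparsity it clearly outperforms one-shot calibration on dense traces.

The theory accompanying SCOUT bounds the gradient of a surrogate loss on the current support. It does not compare the resulting model with the best sparse model. This leaves open how close an efficient method can come to the on-policy optimum, and how much of that guarantee is due to on-policy data.

We answer both questions for worst-case models, under the source paper's assumption that token probabilities fall by at most a factor $R$. One exact calibration on dense traces achieves the ratio

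$$
(1+o(1))\cdot\frac{e^\gamma}{2}\Big(1-\frac1R\Big)\ln R\cdot H^2
$$

(Theorem 4.1). Improving the leading constant is NP-hard, even on models where calibration is easy (Theorem 4.2). The quadratic order persists when the algorithm may retrain freely and keep 99% of the weights, while the comparator is a plain mask keeping 1%. Euler's constant comes from a sharp change-of-measure inequality for on-policy forward KL, which applies to distillation in general (Proposition 3.2).

We also show that iterating on rollouts can lose this guarantee. In an explicit example, an exact form of SCOUT starts from the dense-calibrated model and multiplies its loss by an arbitrarily large factor. Every iterate is support-stationary, and the trust region never binds (Theorem 5.1).

## 2 RELATED WORK

**Pruning by calibration.** One-shot methods fit a sparse model on fixed data (Frantar & Alistarh, 2023), and Lucas et al. (2026) take that data from the dense model's reasoning traces. Sparse fitting on fixed data is already NP-hard in general (Natarajan, 1995). That fact says nothing about the additional difficulty of a mask-dependent prefix distribution. Our hard instances isolate this difficulty, since fitting them to any fixed prefix distribution is easy.

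**On-policy imitation.** Compounding error was analyzed by Ross & Bagnell (2010), and motivates DAgger (Ross et al., 2011) and on-policy distillation (Agarwal et al., 2024). Foster et al. (2024a) show that interaction gives no worst-case statistical advantage when the student can represent the teacher. Zhang et al. (2026) give conditions under which it helps when the student cannot. Li & Zhang (2022) prove linear regret for proper online imitation learners and a computational barrier for dynamic regret. These results do not give an approximation ratio for the on-policy loss itself.

**Approximation under misspecification.** Rohatgi et al. (2025) study approximation in sequence-level squared Hellinger distance. They prove an $\Omega(H)$ barrier for next-token objectives and a subpolynomial computational lower bound. For joint KL, a horizon-free factor is possible (Xu et al., 2026). The closest work is Jiang et al. (2026), who show that $\Theta(\sqrt H)$ is the optimal polynomial-time Hellinger factor for proper learning of binary linear models over bounded convex parameter sets. Their lower bound, like ours, starts from Label Cover. We treat a different objective, under a sparsity constraint and with a fully known teacher, and determine the leading constant as well as the order. Our test of a vertex's neighbors against a random label set follows the set-cover reductions of Lund & Yannakakis (1994) and Feige (1998).

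**Change of measure.** Squared Hellinger distance is subadditive along a rollout up to a constant (Jayram, 2009; Foster et al., 2024b). The constant 7 of the latter paper gives Proposition 3.2 with 8 in place of $e^\gamma\approx1.78$. We obtain the optimal constant by the special-function method of Burkholder (1984).

## 3 METHOD

We first state the problem (Section 3.1). We then give the calibration rule (Section 3.2) and the inequality that governs its constant (Section 3.3).

### 3.1 Problem Formulation

A model assigns to each weight vector $w\in\mathbb R^d$ next-token distributions $Q_w(\cdot\mid h)$ on a finite vocabulary. The dense model is $P=Q_\theta$. A rollout draws a prompt $x$ from a fixed, finitely supported distribution and then generates $H$ tokens. Write $h_t=(x,y_1,\dots,y_{t-1})$ and

$$
\ell_w(h)=D_{\rm KL}\big(P(\cdot\mid h)\,\|\,Q_w(\cdot\mid h)\big),\qquad
L_v(w)=\frac1H\sum_{t=1}^H\mathbb E_{Q_v}\,\ell_w(h_t).
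$$

Thus $L_v$ is the surrogate loss on rollouts of $Q_v$. The problem posed in Equation (1) of the source paper is

$$
\mathrm{OPT}=\inf_{\|w\|_0\le K}J(w),\qquad J(w)=L_w(w). \tag{1}
$$

A method has ratio $\rho$ if it always returns a $K$-sparse $w$ with $J(w)\le\rho\cdot\mathrm{OPT}$.

**Assumption 3.1 (Domination).** *For some $R>1$, $P(y\mid h)\le R\,Q_w(y\mid h)$ for all $w,h,y$.*

This is Assumption F.3 of the source paper, where it is imposed on a region of weight space. Our upper bounds hold unchanged if all weights are confined to such a region. Our examples satisfy it on all of $\mathbb R^d$. Throughout,

$$
B=\ln R,\qquad \kappa=1-1/R,\qquad c_R=\tfrac12e^\gamma\kappa B .
$$

Note that $0\le\ell_w\le B$ and $\kappa\le B$.

### 3.2 Calibration Rule

Let $\tau=\kappa/\sqrt H$. The rule returns a $K$-sparse minimizer of

$$
C(w)=\sum_{t=1}^H\big(1+\kappa(H-t)\big)\;\mathbb E_P\min\{1,\ \ell_w(h_t)/\tau\}. \tag{2}
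$$

Only dense traces appear in (2). The position weights charge an error for the tokens that follow it, as in the analysis of Ross & Bagnell (2010). Clipping reflects the fact that one prefix can divert at most a fraction $\kappa$ of the rollouts, however large its KL divergence.

### 3.3 Change of Measure

A good on-policy model may fit dense traces poorly, because it avoids prefixes that the dense model visits. The following inequality gives the exact worst-case price of such avoidance.

**Proposition 3.2.** *For every $w$ and every $[0,1]$-valued function $\varphi$ of the rollout,*

$$
\mathbb E_P\,\varphi\le e^\gamma\big(\mathbb E_{Q_w}\varphi+HJ(w)\big). \tag{3}
$$

*For each $R>1$, no smaller constant is valid for all horizons under Assumption 3.1.*

The proof, in Appendix A, needs only that the divergences $\ell_w(h)$ are finite.

## 4 APPROXIMATION ANALYSIS

This section states matching upper and lower bounds for (1). Full proofs are in Appendices A and B.

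**Theorem 4.1 (Dense calibration).** *Under Assumption 3.1, every $K$-sparse minimizer $\hat w$ of (2) satisfies*

$$
J(\hat w)\le\Big(1+\frac1{\sqrt H}\Big)\Big(1+\frac4{\kappa^2\sqrt H}\Big)\,c_RH^2\cdot\mathrm{OPT}.
$$

Let $\sigma(w)$ denote the fraction of entries of $w$ that are zero. A *mask* keeps some weights at their dense values and sets the rest to zero.

**Theorem 4.2 (Matching hardness).** *Fix a rational $R>1$ and $\eta\in(0,1)$. For every sufficiently large fixed $H$ there is $\varepsilon>0$ such that, for a family of binary-vocabulary models satisfying Assumption 3.1, it is NP-hard to distinguish the following cases.*

- *Yes: some mask keeping at most $\eta d$ weights has $J\le\varepsilon$.*
- *No: every $w\in\mathbb R^d$ has $J(w)\ge(\sigma(w)^2-\eta)\,c_RH^2\,\varepsilon$.*

*On this family, $J$ can be evaluated in polynomial time, and $C$ and each $L_v$ can be minimized in polynomial time under any sparsity budget, up to the rounding of logarithms.*

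Take $K=\lfloor\eta d\rfloor$. An algorithm with ratio $(1-3\eta)c_RH^2$ would distinguish the two cases, since we can evaluate its output. So if P ≠ NP, the best polynomial-time ratio on these models is $(1+o(1))c_RH^2$, and the rule (2) attains it. The lower bound covers every choice of saliency, trust radius and refresh schedule. It extends to randomized algorithms if NP ⊄ BPP.

*Proof Sketch.* The weights form one block for each left vertex of a Label Cover instance. Pruning any weight of a block damages at least one of its labels, and a mask keeping a single weight damages exactly one. A prompt names a set of labels and a sequence of blocks. Until its first mistake, the model errs when a damaged label lies inside the set. Afterwards, it errs when a damaged label lies outside the set.

If the blocks are damaged consistently, mistakes occur on a small fraction $\lambda$ of prompts, and the model recovers after the first one. If they are damaged inconsistently, a first mistake occurs at each position with probability about $\lambda\kappa$, and every later token costs about $B$. The total is about $\lambda\kappa BH^2/2$. A short preamble on which (3) is nearly tight supplies the factor $e^\gamma$. □

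Theorem 4.2 obtains the exact constant at small absolute losses. Another choice of parameters gives a loss independent of $H$, together with a gap in exact-match accuracy.

**Theorem 4.3 (Constant loss).** *Fix a rational $R>1$, $\eta\in(0,1)$ and $H\ge2$. For a family with the same properties and a deterministic dense model, it is NP-hard to distinguish the following cases.*

- *Yes: some mask keeping at most $\eta d$ weights has $J\le B/(\kappa H^2)$ and departs from the dense response with probability at most $1/H$.*
- *No: every $w\in\mathbb R^d$ has $J(w)\ge\kappa B\sigma(w)^2/16-\eta$ and departs from the dense response with probability at least $\kappa\sigma(w)/2-\eta$.*

For fixed $R$, the scale $H^{-2}$ is therefore critical. If $\mathrm{OPT}=o(H^{-2})$, exact dense calibration gives vanishing loss. At $\mathrm{OPT}=O(H^{-2})$, finding a model with vanishing loss is NP-hard.

## 5 INTERACTION BETWEEN ROLLOUTS AND THE FIXED CORPUS

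We now ask whether SCOUT's own iteration attains a quadratic ratio. Starting from $w_0=\theta$, consider

$$
w_j\in\arg\min_{\|w\|_0\le K}\ (1-\beta)L_\theta(w)+\beta L_{w_{j-1}}(w) \tag{4}
$$

subject to

$$
\frac1H\sum_{t=1}^H\mathbb E_{Q_{w_{j-1}}}D_{\rm KL}\big(Q_{w_{j-1}}(\cdot\mid h_t)\,\|\,Q_w(\cdot\mid h_t)\big)\le\delta .
$$

For $\beta=1$ this is Equation (2) of the source paper, in the case where its first step can reach the target sparsity. For $\beta<1$, the first term idealizes the fixed corpus as an unlimited supply of dense traces. Under that idealization, the source paper's equal weighting of its three losses corresponds to $\beta=1/3$.

**Theorem 5.1 (Threshold for the on-policy share).** *Let $R>1$, $H\ge2$ and $\beta\in[0,1]$.*

*(a) Suppose $\beta(H-1)B>1$. For all $\delta,M>0$ there are a budget $K$ and a model satisfying Assumption 3.1 on which every run of (4) has*

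$$
J(w_j)\ge M\,J(w_1)>0\qquad\text{for all large }j.
$$

*The trust-region constraint is slack at every step, and $\nabla L_{w_j}(w_j)$ vanishes on the support of $w_j$ for every $j$.*

*(b) Suppose $\beta<1$, $\varrho:=\beta(H-1)B/(1-\beta)<1$ and $\delta=\infty$. Under Assumption 3.1, every run satisfies*

$$
J(w_j)\le\frac{4e^\gamma(1+HB)^2}{(1-\beta)(1-\varrho)^3}\cdot\mathrm{OPT}\qquad\text{for all }j\ge1.
$$

*Proof Sketch.* In (a), pruning a weight opens a detour on which a previously unused weight matters for $H-1$ tokens. The iteration revives that weight, and pays for it by pruning another, which opens a new detour. Each swap is arbitrarily small, but the swaps continue until every prompt has a detour. In (b), the dense-trace loss obeys a contracting recursion. See Appendix C. □

With $H=512$ and $\beta=1/3$, part (a) applies to every $R\ge1.01$. The example has zero gradient on the support throughout, so a better support-stationarity bound would not exclude it.

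## 6 DISCUSSION AND FUTURE WORK

Under Assumption 3.1, one exact calibration on dense traces gives the best worst-case guarantee for on-policy pruning that an efficient method can offer, up to a factor $1+o(1)$. This does not contradict SCOUT's empirical gains. It shows that a better guarantee must use properties of trained networks beyond domination and the tractability of fixed-data pruning.

The results have three main limits. The hard models are purpose-built and are not transformers. Theorem 4.1 uses population expectations and an exact calibration solver, which is efficient on our family but not on general networks. Theorem 5.1 concerns exact updates, rather than the Adam-based implementation. It remains open which checkable recovery properties of a network permit a horizon-free ratio.

## A ANALYSIS OF THE CALIBRATION RULE

### A.1 Setup

Write $D(w)=HJ(w)$ for the total on-policy loss. Let $k(r)=r\ln r-r+1\ge0$, and let $\mathrm{kl}(a,b)$ be the KL divergence between Bernoulli distributions. We use the exponential integrals

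$$
\mathrm{Ein}(p)=\int_0^p\frac{1-e^{-z}}z\,dz,\qquad E_1(p)=\int_p^\infty\frac{e^{-z}}z\,dz,
$$

which satisfy the classical identity $\mathrm{Ein}(p)=\ln p+\gamma+E_1(p)$.

For $x\ge1$, let $p=p(x)\ge0$ solve $\mathrm{Ein}(p)=\ln x$, and set

$$
F(x)=p-1+e^{-p}.
$$

Set $F=0$ on $[0,1]$. For $x>1$, differentiation gives

$$
p'(x)=\frac{p}{x(1-e^{-p})},\qquad F'(x)=\frac px=e^{-\gamma-E_1(p)}. \tag{5}
$$

Hence $F$ is nonnegative, nondecreasing and continuously differentiable.

A *gate* of length $n$ consists of rationals $0<\alpha_t'<\alpha_t<1$ with $\alpha_t\le R\alpha_t'$, for $t=1,\dots,n$. With *damage* $\Delta\in[0,1]$, it emits 0 at step $t$ with probability $(1-\Delta)\alpha_t+\Delta\alpha_t'$ and otherwise emits 1. Once it has emitted a 1, it emits only 0s. Let $S(\Delta)$ be the probability of $n$ zeros. Let $G(\Delta)$ be the total on-policy loss, with the undamaged gate as the dense model. The empty gate has $S\equiv1$ and $G\equiv0$.

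### A.2 Lemmas

**Lemma A.1.** *For all $x,r\ge0$,*

$$
x\le e^\gamma(1+F(x)),\qquad F(xr)\le F(x)+xF'(x)(r-1)+k(r).
$$

*Proof.* By (5), $F(x)-e^{-\gamma}x$ is decreasing. For $x>1$ it equals $p-1+e^{-p}-pe^{E_1(p)}$. This tends to $-1$ as $p\to\infty$, because $pE_1(p)\le e^{-p}$. The first inequality follows.

For the second, first let $x\ge1$ and $p=p(x)$. The right side equals

$$
e^{-p}+pr+r\ln r-r=e^{-p}k(re^p)\ge0,
$$

which settles $r\le1/x$. For $r\ge1/x$, put $\Psi(r)=e^{-p}k(re^p)-F(xr)$ and $z=p(xr)$. By (5), for $r>1/x$,

$$
\Psi'(r)=p+\ln r-\frac zr,\qquad r^2\Psi''(r)=r-\frac z{e^z-1}.
$$

The last expression increases with $r$ and is positive for $r>1$. So there is $r_0\in[1/x,1]$ such that $\Psi$ is concave on $[1/x,r_0]$ and convex on $[r_0,\infty)$. Since $\Psi(1)=\Psi'(1)=0$, we have $\Psi\ge0$ on the convex part. On the concave part, $\Psi\ge\min\{\Psi(1/x),\Psi(r_0)\}\ge0$.

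If $x<1$, then $F(x)=F'(x)=0$, and $F(xr)\le F(r)\le k(r)$ by the case $x=1$. □

**Lemma A.2 (Extremal gate).** *For all $R>1$ and $\eta\in(0,1)$ there is a gate with*

$$
G(1)<\eta,\qquad S(1)<\eta^2,\qquad S(0)>(1-\eta)e^\gamma\eta .
$$

*Proof.* Choose $T$ with $e^{-T}<\eta^2$ and let $r(u)=\exp(-\eta e^u)$. For large $n$, set

$$
\alpha_t'=e^{-T/n},\qquad \alpha_t=\exp\Big(-\frac Tn\,r(tT/n)\Big).
$$

Then $\alpha_t'<\alpha_t<1$, $\alpha_t/\alpha_t'\le e^{T/n}<R$, and $S(1)=e^{-T}$. Since $r$ is decreasing and $\mathrm{Ein}(\eta)\le\eta$,

$$
S(0)\ge\exp\Big(-\int_0^\infty r(u)\,du\Big)=e^{-E_1(\eta)}=\eta\,e^{\gamma-\mathrm{Ein}(\eta)}>(1-\eta)e^\gamma\eta .
$$

Uniformly in $t$, we have $\mathrm{kl}(\alpha_t,\alpha_t')=(T/n)\,k(r(tT/n))+O(n^{-2})$. Therefore $G(1)=\sum_te^{-(t-1)T/n}\,\mathrm{kl}(\alpha_t,\alpha_t')$ converges, as $n\to\infty$, to

$$
\int_0^Te^{-u}k(r(u))\,du\le\eta\int_\eta^\infty\frac{1-e^{-z}-ze^{-z}}{z^2}\,dz=1-e^{-\eta}<\eta .
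$$

Here we substituted $z=\eta e^u$, and the last integrand is the derivative of $-(1-e^{-z})/z$. Fix a large $n$. All required inequalities are strict, so the parameters can be perturbed to rationals. □

**Lemma A.3.** *For distributions $\mu,\mu'$, a $[0,1]$-valued function $\psi$, and $\eta>0$,*

$$
\mathbb E_{\mu'}\psi\le(1+\eta)\,\mathbb E_\mu\psi+(1+1/\eta)\,D_{\rm KL}(\mu\|\mu').
$$

*Proof.* This is standard. The triangle inequality gives $\sqrt{\mathbb E_{\mu'}\psi}\le\sqrt{\mathbb E_\mu\psi}+\|\sqrt\mu-\sqrt{\mu'}\|_2$. Square this, and use $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le D_{\rm KL}(\mu\|\mu')$ and $2ab\le\eta a^2+b^2/\eta$. □

**Lemma A.4.** *Under Assumption 3.1, $D(w)\le(1+H^{-1/2})\,B\,C(w)$ for every $w$.*

*Proof.* Let $\eta=H^{-1/2}$, so that $\tau=\eta\kappa\le B$. Let $f_t=\mathbb E_P\min\{1,\ell_w(h_t)/\tau\}$. Call a prefix *bad* if $\ell_w\ge\tau$ there. Let $\widetilde Q$ follow $P$ at bad prefixes and $Q_w$ elsewhere.

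Fix $t$. Let $N$ count the bad prefixes among $h_1,\dots,h_{t-1}$, and let $\varphi=\ell_w(h_t)/B\in[0,1]$. By Assumption 3.1, the probabilities of reaching $h_t$ satisfy $Q_w(h_t)\ge(1-\kappa)^N\widetilde Q(h_t)$. Hence

$$
\mathbb E_{Q_w}\varphi=1-\mathbb E_{Q_w}(1-\varphi)\le\mathbb E_{\widetilde Q}\,\psi,\qquad \psi:=1-(1-\kappa)^N(1-\varphi).
$$

We have $0\le\psi\le\min\{1,\varphi+\kappa N\}$. By the chain rule, the KL divergence between the laws of $h_t$ under $P$ and $\widetilde Q$ is

$$
\sum_{i<t}\mathbb E_P\big[\ell_w(h_i)\,\mathbf 1\{h_i\text{ is not bad}\}\big].
$$

Apply Lemma A.3, noting that $1+1/\eta=(1+\eta)\kappa/\tau$ and $\mathbb E_P\varphi\le f_t$. This gives

$$
\mathbb E_{Q_w}\ell_w(h_t)\le(1+\eta)B\Big(f_t+\kappa\sum_{i<t}f_i\Big).
$$

Summing over $t$ proves the lemma. □

### A.3 Main Results

*Proof of Proposition 3.2.* Let $r_t=P(y_t\mid h_t)/Q_w(y_t\mid h_t)$ and $\Lambda_t=r_1\cdots r_t$, with $\Lambda_0=1$. Under $Q_w$ and given $h_t$, the mean of $r_t$ is 1 and the mean of $k(r_t)$ is $\ell_w(h_t)$. The second inequality of Lemma A.1 gives

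$$
\mathbb E_{Q_w}F(\Lambda_t)\le\mathbb E_{Q_w}F(\Lambda_{t-1})+\mathbb E_{Q_w}\ell_w(h_t).
$$

Since $F(1)=0$, we get $\mathbb E_{Q_w}F(\Lambda_H)\le D(w)$. By the first inequality of that lemma,

$$
\mathbb E_P\varphi=\mathbb E_{Q_w}[\Lambda_H\varphi]\le e^\gamma\,\mathbb E_{Q_w}[\varphi+F(\Lambda_H)]\le e^\gamma\big(\mathbb E_{Q_w}\varphi+D(w)\big).
$$

For sharpness, let $P$ and $Q_w$ be the gate of Lemma A.2 with damage 0 and 1. Let $\varphi$ indicate the all-zero response. Then

$$
\frac{\mathbb E_P\varphi}{\mathbb E_{Q_w}\varphi+D(w)}=\frac{S(0)}{S(1)+G(1)}>e^\gamma\,\frac{1-\eta}{1+\eta}. \qquad\square
$$

*Proof of Theorem 4.1.* Let $v$ be $K$-sparse. Proposition 3.2 gives

$$
\mathbb E_P\min\{1,\ell_v(h_t)/\tau\}\le e^\gamma\big(\mathbb E_{Q_v}\ell_v(h_t)/\tau+D(v)\big).
$$

Each position weight in (2) is at most $H$, and their sum is at most $H+\kappa H^2/2$. Thus

$$
C(v)\le e^\gamma\Big(\frac H\tau+H+\frac{\kappa H^2}2\Big)D(v)\le\frac{e^\gamma\kappa H^2}2\Big(1+\frac4{\kappa^2\sqrt H}\Big)D(v).
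$$

Combine this with $C(\hat w)\le C(v)$ and Lemma A.4, and take the infimum over $v$. □

## B HARDNESS OF APPROXIMATION

### B.1 Setup

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Theorem B.1 (Label Cover).** *For every $s>0$ there are $q,q'$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[q]\to[q']$ on each edge. Labelings $b:U\to[q]$ and $a:V\to[q']$ satisfy the edge $uv$ if $\pi_{uv}(b(u))=a(v)$. One must distinguish instances where some labeling satisfies every edge from instances where none satisfies more than a fraction $s$.*

Duplicating left labels makes $q\ge2$ as large as we wish. Fix such an instance, a gate of length $n$, a horizon $H=n+m$ with $m\ge2$, and a rational $\lambda\in(0,1/H]$.

**Weights.** There is one block $w^u\in\mathbb R^q$ for each $u\in U$, so $d=q|U|$. All dense weights equal 1. Let $g(z)=3z^2-2z^3$ on $[0,1]$, with $g=0$ to the left and $g=1$ to the right. For $b\in[q]$ and $T\subseteq[q]$, define

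$$
z_b(w^u)=\sum_{i=1}^qw_i^u-(q-1)w_b^u,\qquad \Delta(u,T)=1-\prod_{b\in T}g\big(z_b(w^u)\big)\in[0,1].
$$

**Prompts.** A prompt is a tuple $(v,A,u_0,\dots,u_m)$, drawn as follows. The vertex $v\in V$ is uniform. The set $A\subseteq[q']$ contains each label independently with probability $\lambda$. The vertices $u_0,\dots,u_m$ are independent uniform neighbors of $v$. Write $T_i=\pi_{u_iv}^{-1}(A)$.

**Responses.** The first $n$ tokens follow the gate with damage $\Delta(u_0,T_0)$. If the gate emits a 1, every later token is 0. Otherwise the remaining $m$ tokens form the *body*. Its $i$-th token equals 1 with probability

$$
\begin{cases}
\kappa\,\Delta(u_i,T_i)&\text{if no 1 has been emitted so far},\\
\kappa\,\Delta(u_i,[q]\setminus T_i)&\text{otherwise}.
\end{cases}
$$

All parameters except the Label Cover instance are constants. There are at most $|V|\,2^{q'}|U|^{m+1}$ prompts and $2^H$ prefixes per prompt. So the model can be written down, and $J$ evaluated at rational weights, in polynomial time.

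### B.2 Lemmas

**Lemma B.2 (Blocks).** *For every block $u$:*

1. *If $w^u$ is the all-ones vector, then $\Delta(u,T)=0$ for all $T$.*
2. *If $w^u$ is the basis vector $e_b$, then $\Delta(u,T)=\mathbf 1\{b\in T\}$.*
3. *If $w^u$ has a zero entry, there is a label $b$ with $\Delta(u,T)=1$ for all $T\ni b$.*

*Proof.* In the first case every $z_b$ equals 1. In the second, $z_b=2-q\le0$ and $z_{b'}=1$ for $b'\ne b$. In the third, if $w_i^u=0$ then $\sum_{b\ne i}z_b(w^u)=(q-1)w_i^u=0$, so some $z_b\le0$. □

The dense model therefore runs the undamaged gate and emits only 0s in the body. Assumption 3.1 holds because $\alpha_t'<\alpha_t\le R\alpha_t'$ and $1-\kappa\Delta\ge1/R$. A body token with damage $\Delta$ has loss $-\ln(1-\kappa\Delta)$, which equals $B$ at $\Delta=1$.

**Lemma B.3 (Calibration is easy).** *Under any sparsity budget, $C$ and every surrogate loss on an explicitly given prefix distribution can be minimized in polynomial time, up to the rounding of logarithms.*

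*Proof.* The loss at a prefix depends on at most one block, through one damage value. It is nonnegative, convex in the damage and zero at damage 0. It is therefore nondecreasing in the damage.

By Lemma B.2, any block can be replaced by one of $0,e_1,\dots,e_q,(1,\dots,1)$ without increasing its number of nonzeros or any of its damage values. Each objective is a sum over blocks. It thus suffices to choose one of $q+2$ options per block under an integer budget, which dynamic programming does in polynomial time. □

**Lemma B.4 (Completeness).** *If some labeling satisfies every edge, then a mask $w$ keeping $d/q$ weights has*

$$
D(w)\le\lambda\big(G(1)+S(1)B/\kappa\big).
$$

*This mask emits a 1 in the body with probability at most $\lambda$.*

*Proof.* Let $w^u=e_{b(u)}$. For every $i$,

$$
\Delta(u_i,T_i)=\mathbf 1\{a(v)\in A\},\qquad \Delta(u_i,[q]\setminus T_i)=\mathbf 1\{a(v)\notin A\}.
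$$

If $a(v)\notin A$, the gate is undamaged, the body contains no 1, and the loss is zero.

The case $a(v)\in A$ has probability $\lambda$. The gate then costs $G(1)$, and the body is reached with probability $S(1)$. Body tokens cost $B$ up to and including the first 1, and nothing afterwards. The expected number of costly tokens is at most $1/\kappa$. □

For $\xi\in(0,1)$, define

$$
c_\xi=\inf\{G(\Delta):S(\Delta)<(1-\xi)S(0)\},\qquad
\Gamma=\kappa B\lambda(1-\lambda)\Big(1-\frac{\lambda m}2\Big)\frac{m(m-1)}2 .
$$

An empty infimum is $\infty$. The constant $c_\xi$ depends only on $\xi$ and the gate, and it is positive. Indeed, continuity of $S$ keeps the relevant $\Delta$ away from 0, and $G(\Delta)\ge\mathrm{kl}(\alpha_1,(1-\Delta)\alpha_1+\Delta\alpha_1')$.

**Lemma B.5 (Soundness).** *Suppose no labeling satisfies more than a fraction $s$ of the edges, and $\Gamma\le c_\xi$. Then every $w\in\mathbb R^d$ satisfies*

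$$
D(w)\ge(1-\xi)\,S(0)\,\Gamma\,\sigma(w)^2-2BH^2\sqrt s .
$$

*Proof.* Let $U'$ be the set of blocks that contain a zero, so $|U'|\ge\sigma(w)|U|$. For $u\in U'$, choose a label $b(u)$ as in Lemma B.2(3). Let $x_v$ be the fraction of neighbors of $v$ that lie in $U'$. Let $p_{v,a}$ be the fraction of neighbors $u$ with $u\in U'$ and $\pi_{uv}(b(u))=a$. Then $\sum_ap_{v,a}=x_v$, and biregularity gives $\mathbb E_vx_v\ge\sigma(w)$.

Labeling each $v$ by a maximizer of $p_{v,a}$ shows that $\mathbb E_v\max_ap_{v,a}\le s$. Put $p=\sum_{a\in A}p_{v,a}\in[0,x_v]$. Given $v$, its mean is $\lambda x_v$ and its variance is at most $\sum_ap_{v,a}^2\le\max_ap_{v,a}$. Therefore

$$
\mathbb E_{v,A}\,|p-\lambda x_v|\le\sqrt s. \tag{6}
$$

Condition on $(v,A,u_0)$ and on reaching the body. The vertices $u_1,\dots,u_m$ remain independent uniform neighbors. Hence the first $j$ body tokens contain a 1 with probability at least $1-(1-\kappa p)^j$. This event is independent of $u_{j+1}$. On it, token $j+1$ costs $B$ whenever $u_{j+1}\in U'$ and $b(u_{j+1})\notin T_{j+1}$, which has probability $x_v-p$. The expected body loss is thus at least $\Phi(x_v,p)$, where

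$$
\Phi(x,p)=B(x-p)\sum_{j=0}^{m-1}\big(1-(1-\kappa p)^j\big).
$$

By the definition of $c_\xi$, either the gate costs at least $c_\xi$, or the body is reached with probability at least $(1-\xi)S(0)$. Consequently,

$$
D(w)\ge\mathbb E_{v,A}\min\big\{c_\xi,\ (1-\xi)S(0)\,\Phi(x_v,p)\big\}.
$$

For $0\le p\le x\le1$ we have $|\partial_p\Phi|\le Bm+Bm^2/2\le2BH^2$. By (6), replacing $p$ with $\lambda x_v$ changes the right side by at most $2BH^2\sqrt s$.

Finally, $1-(1-y)^j\ge jy(1-jy/2)$ for $y\in[0,1]$, which gives $\Phi(x,\lambda x)\ge\Gamma x^2$. Since $\Gamma\le c_\xi$, the minimum after the replacement is at least $(1-\xi)S(0)\Gamma x_v^2$. Jensen's inequality gives $\mathbb E_vx_v^2\ge\sigma(w)^2$. □

### B.3 Main Results

*Proof of Theorem 4.2.* Choose the parameters in the following order.

1. Take $\xi\in(0,1)$ with $(1-\xi)^4/(1+\xi B/\kappa)\ge1-\eta/2$, and take the gate of Lemma A.2 with parameter $\xi$.
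2. Let $H$ be any horizon for which $m=H-n\ge2$ satisfies $m(m-1)\ge(1-\xi)H^2$.
3. Take a rational $\lambda\in(0,1/H]$ with $(1-\lambda)(1-\lambda m/2)\ge1-\xi$ and $\Gamma\le c_\xi$. Define $\varepsilon$ by $H\varepsilon=\lambda\xi(1+\xi B/\kappa)$.
4. Take $s>0$ with $2BH^2\sqrt s\le(\eta/2)\,c_RH^3\varepsilon$. Apply Theorem B.1, with $q\ge1/\eta$.

In the satisfiable case, Lemma B.4 gives a mask with at most $\eta d$ weights and $D\le\lambda(\xi+\xi^2B/\kappa)=H\varepsilon$.

In the other case, $S(0)\ge(1-\xi)e^\gamma\xi$ and $\Gamma\ge(1-\xi)^2\kappa B\lambda H^2/2$. Lemma B.5 then gives

$$
D(w)\ge(1-\xi)^4\lambda\xi\,c_RH^2\sigma(w)^2-2BH^2\sqrt s\ \ge\ (\sigma(w)^2-\eta)\,c_RH^2\cdot H\varepsilon .
$$

Divide by $H$. The claims about calibration follow from Lemma B.3. □

*Proof of Theorem 4.3.* Use the empty gate, $m=H$, $\lambda=1/H$ and $q\ge1/\eta$. The dense response is all zeros, and Lemma B.4 gives the Yes case.

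Here $c_\xi=\infty$ for every $\xi$, and $\Gamma=\kappa B(H-1)^2/(4H)\ge\kappa BH/16$. Letting $\xi\to0$ in Lemma B.5 gives, in the No case,

$$
J(w)\ge\kappa B\sigma(w)^2/16-2BH\sqrt s .
$$

In the notation of that lemma, the response contains a 1 with probability at least $\mathbb E[1-(1-\kappa p)^H]$. The integrand is $H$-Lipschitz in $p$. At $p=x_v/H$ it is at least $\kappa x_v/2$. By (6), the probability is at least $\kappa\sigma(w)/2-H\sqrt s$. Choose $s$ so that both error terms are at most $\eta$. □

## C ANALYSIS OF THE IDEALIZED ITERATION

### C.1 Setup

For part (a), suppose $\beta(H-1)B>1$. For $\nu\in(0,\kappa]$ and $\zeta\in(0,1)$, write

$$
\nu'=-\ln(1-\nu),\qquad B'=\mathrm{kl}\big(1-\zeta,\tfrac{1-\zeta}R\big),\qquad B''=\mathrm{kl}\big(\tfrac{1-\zeta}R,1-\zeta\big).
$$

As $\nu,\zeta\to0$, we have $\nu'/\nu\to1$ and $B'\to B$. Fix $\nu,\zeta$ with $\beta(H-1)\nu B'>\nu'$. Take $N\ge2$ prompts with probabilities $\pi_1<\dots<\pi_N$ such that

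$$
\pi_N/\pi_1<\min\{2,\ \beta(H-1)\nu B'/\nu'\}. \tag{7}
$$

Prompt $i$ has two weights $a_i,b_i$, both with dense value 1. The budget is $K=N-1$. With $g$ as in Appendix B, the first token is 1 with probability $\nu(1-g(a_i))$. If it is 0, all later tokens are 0. If it is 1, each later token is independently 0 with probability

$$
(1-\zeta)\big(1-\kappa(1-g(b_i))\big).
$$

Assumption 3.1 holds because $\nu\le\kappa$.

### C.2 Lemmas

**Lemma C.1 (Cascade).** *Run (4) on this model without the trust region. For $1\le j\le N$, the support of $w_j$ is*

$$
\{b_1,\dots,b_{j-1},\ a_{j+1},\dots,a_N\}.
$$

*For $j>N$, it is $\{b_2,\dots,b_N\}$. Every kept weight has $g=1$.*

*Proof.* We use induction on $j$. Before step $j$, we have $a_i=0$ for $i<j$ and $g(a_i)=1$ for $i\ge j$.

The objective is a sum of terms, each depending on one weight. The weights that affect it are all the $a_i$, and the $b_i$ with $i<j$. Each of their terms is nonnegative and vanishes exactly when $g=1$. Setting $a_i=0$ costs $\pi_i\nu'/H$. Setting such a $b_i$ to zero costs $\beta\pi_i\nu(H-1)B'/H$, which by (7) exceeds the cost of every $a$-weight.

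More than $K$ weights affect the objective. Every minimizer therefore keeps exactly the $K$ costliest ones, at values with $g=1$. These are the stated supports. □

For part (b), consider any model satisfying Assumption 3.1. Let $\bar D(w)=HL_\theta(w)$, which is the KL divergence between the rollout laws of $P$ and $Q_w$.

**Lemma C.2.** *For all $v,w$ and $\eta>0$,*

$$
HL_v(w)\le(1+1/\eta)\bar D(w)+(1+\eta)(H-1)B\,\bar D(v).
$$

*Moreover, $D(w)\le2(1+HB)\bar D(w)$ and $\bar D(w)\le e^\gamma(1+HB)D(w)$.*

*Proof.* For $t\ge2$, apply Lemma A.3 with parameter $1/\eta$ to $\psi=\ell_w(h_t)/B$ and the rollout laws of $P$ and $Q_v$. The law of $h_1$ is the same under both models. Summing over $t$ gives the first inequality, and taking $v=w$, $\eta=1$ gives the second. For the third, apply Proposition 3.2 to $\ell_w(h_t)/B$ and sum over $t$. □

### C.3 Main Results

*Proof of Theorem 5.1(a).* Compare consecutive models in Lemma C.1 on the prefixes that the earlier model reaches. They differ through at most one pruned $a$-weight, one pruned $b$-weight and one revived $b$-weight. Each prompt has probability at most $2/N$. The trust-region quantity is therefore at most $2(\nu'+B'+B'')/N$, which is below $\delta$ for large $N$. Hence the constraint is slack, and the constrained and unconstrained runs coincide.

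Only prompt 1 incurs loss under $w_1$, so $0<J(w_1)\le B/N$. For $j\ge N$, every $a_i$ is zero, so $J(w_j)\ge\nu'/H$. It suffices to take $N\ge MHB/\nu'$ as well.

Each kept weight has $g=1$ and so minimizes the loss at every prefix that reads it. The gradient of $L_{w_j}$ at $w_j$ thus vanishes on the support. □

*Proof of Theorem 5.1(b).* Let $\eta=1-\varrho\in(0,1]$. For $j\ge2$, compare $w_j$ with $w_1$ in (4) and apply Lemma C.2:

$$
(1-\beta)\bar D(w_j)\le(1+\beta/\eta)\bar D(w_1)+\beta(1+\eta)(H-1)B\,\bar D(w_{j-1}).
$$

Since $(1+\eta)\varrho=1-\eta^2$, this gives

$$
\bar D(w_j)\le\frac{2\bar D(w_1)}{(1-\beta)\eta}+(1-\eta^2)\bar D(w_{j-1}).
$$

By induction, $\bar D(w_j)\le2\bar D(w_1)/((1-\beta)\eta^3)$ for all $j\ge1$.

Because $w_0=\theta$, the iterate $w_1$ minimizes $\bar D$ over $K$-sparse weights. Lemma C.2 therefore gives $\bar D(w_1)\le e^\gamma(1+HB)H\cdot\mathrm{OPT}$. Combining these bounds with $D(w_j)\le2(1+HB)\bar D(w_j)$ completes the proof. □
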